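# Last-Iterate $o(1/k^2)$ Rates of PG-EXTRA for Decentralized Composite Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—PG-EXTRA, due to Shi, Ling, Wu, and Yin, minimizes a sum of smooth+nonsmooth convex functions over a network with a fixed step size. Its squared optimality residuals were originally shown to be $O(1/k)$ on average. The best general last-iterate bound is $o(1/k)$, and $o(1/k^2)$ has been reached by adding momentum. This paper proves that the unmodified algorithm, with its original step sizes, has last-iterate squared residuals $o(1/k^2)$ and objective error $o(1/k)$ on a large class of problems. The smooth terms are arbitrary convex functions with Lipschitz gradients. The private nonsmooth terms may be separable, polyhedral, or sums of finite convex functions of linear forms. No strong convexity or error bound is required.**

**For separable terms, the bound is free of the dimension and depends on the network through a hitting time, which is the correct dependence on every graph. Faster rates are also obtained for arbitrary nonsmooth terms under conditions on the primal objective alone. Some additional hypothesis is necessary: the general $o(1/k)$ rate cannot be improved, even for a fixed problem with two agents and two variables.**

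***Index Terms*—Decentralized optimization, composite objective, PG-EXTRA, last iterate, monotropic programming, lower bounds**

## I. Introduction

We study $n\ge2$ agents that communicate over a connected graph and seek a solution of

$$\min_{x\in\mathbb R^p}\ \bar f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i=s_i+r_i. \tag{1}$$

Agent $i$ has access to the gradient of the smooth convex function $s_i$ and to the proximal map of the convex function $r_i$. The functions $r_i$ model private regularizers and constraints.

A standard method for (1) is PG-EXTRA [1], the proximal extension of EXTRA [2]. The main rate theorem of [1], its Theorem 2, bounds the running averages of the squared successive differences and squared optimality residuals by $O(1/k)$, and their running minima by $o(1/k)$. For the centralized proximal gradient method, the squared residual is $o(1/k^2)$ at the last iterate [3]. We show that PG-EXTRA attains the centralized rate for many common nonsmooth terms, and that it cannot do so for all of them.

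### A. Background and Prior Art

PG-EXTRA is an instance of the Condat–Vũ method [4], [5], as observed in [6]. It is therefore an averaged fixed-point iteration, to which the theory of Davis and Yin [3] and Davis [7] applies. That theory gives $o(1/k)$ for squared residuals and $o(1/\sqrt k)$ for last-iterate gaps. Pu, Tam, and Timms [8, Appendix A] state the non-ergodic $o(1/k)$ rate for PG-EXTRA explicitly, answering a question of [1]. Li and Yan [9] enlarge the range of step sizes, and NIDS [10] makes this range independent of the network.

Faster general rates have come from changing the algorithm. Fast PG-EXTRA [8] uses momentum and has squared residuals $o(1/k^2)$. The accelerated fixed-point methods of [11] achieve $O(1/k^2)$.

For unaccelerated splitting methods, faster rates are known in special situations. Douglas–Rachford splitting has squared residual $o(1/k^2)$ on the real line [3], and also when one of its two functions is smooth and the step is small [12]. Primal-dual methods converge linearly on piecewise linear-quadratic problems, at a speed that depends on the data [13]. With general private nonsmooth terms, strong convexity does not give a dimension-free linear rate [14].

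The standard lower bounds of order $1/k$ use an infinite-dimensional space [3], or a planar rotation chosen after the number of iterations is fixed [15]. They do not determine the asymptotic rate on one finite-dimensional instance of (1).

Our proof draws on two older ideas. One is the angle-boundedness of monotone operators [16], [17]. Baillon and Haddad [17] showed that linear angle-bounded operators generate analytic semigroups, and our three-point inequality is a discrete, symmetrized condition of this kind. The other is the theorem of Stewart [18] and Todd [19] on diagonally weighted projections.

### B. Paper Organization and Contributions

Section II recalls the algorithm and introduces the nonsmooth terms that we treat. Section III proves the upper bounds.

- Theorem 1 replaces the estimate $\sum_k\|\mathbf z^k-\mathbf z^{k+1}\|_G^2<\infty$ of [1] by $\sum_k(k+1)\|\mathbf z^k-\mathbf z^{k+1}\|_G^2<\infty$. It gives last-iterate squared residuals $o(1/k^2)$ and objective error $o(1/k)$. It applies if every $r_i$ is *monotropic*, or if one agent holds an arbitrary nonsmooth term and the others hold none.
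- Theorem 2 treats nonsmooth terms without such structure. The squared residuals are $o(1/k^2)$ if $\sum_is_i$ is strongly convex near the solution. They are $O(k^{-\nu/(\nu-1)})$ if $\bar f$ is finite and grows with order $\nu$ there.

In Theorem 1 and in the first case of Theorem 2, the exponent is twice that of the best general bound for PG-EXTRA. The rate equals that of the momentum method of [8], which needs no structural hypothesis.

Section IV proves lower bounds. Theorem 3 shows that the exponent in Theorem 1 and its network constant for separable terms are sharp. Theorem 4 shows that the assumptions of [1] alone allow no improvement over $o(1/k)$.

### C. Notation

We keep the notation of [1]. The $i$th row of $\mathbf x\in\mathbb R^{n\times p}$ is the local variable $x_{(i)}$. We write $\mathbf s(\mathbf x)=\sum_is_i(x_{(i)})$, $\mathbf r(\mathbf x)=\sum_ir_i(x_{(i)})$, and $\mathbf f=\mathbf s+\mathbf r$. A matrix is *consensual* if its rows are equal. Subtracting the average row from each row of $\mathbf x$ gives $\mathbf x_\perp$.

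Unmarked norms and inner products are Euclidean or Frobenius, and $\|\mathbf x\|_M^2=\langle\mathbf x,M\mathbf x\rangle$. The pseudoinverse of $M$ is $M^\dagger$. The indicator function of a set $C$ is $\iota_C$, and $\operatorname{prox}_r(y)=\arg\min_x\{r(x)+\frac12\|x-y\|^2\}$.

## II. Algorithm and Problem Classes

### A. The Algorithm: PG-EXTRA

**Assumption 1** (Mixing matrices). *The matrices $W,\tilde W\in\mathbb R^{n\times n}$ are symmetric, and their off-diagonal entries vanish outside the edges of the graph. Moreover, $\operatorname{null}(\tilde W-W)=\operatorname{span}\{\mathbf 1\}$, $\tilde W\mathbf 1=\mathbf 1$, $\tilde W\succ0$, and $\frac{I+W}2\succeq\tilde W\succeq W$.*

Put $U=(\tilde W-W)^{1/2}$ and $Q=I+W-2\tilde W\succeq0$. Since $Q+U^2=I-\tilde W$, we have $\tilde W\preceq I$, $Q\preceq I$, $U^2\prec I$, and $Q\mathbf 1=0$. In the summed form [1, eq. (9)], PG-EXTRA starts from any $\mathbf x^0$ and computes

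$$\mathbf q^k=\sum_{t=0}^kU\mathbf x^t,\qquad \mathbf x^{k+1}=\operatorname{prox}_{\alpha\mathbf r}\big(\tilde W\mathbf x^k-U\mathbf q^k-\alpha\nabla\mathbf s(\mathbf x^k)\big). \tag{2}$$

The relevant network parameter is

$$\tau=n\max_i\big[(\tilde W-W)^\dagger\big]_{ii}. \tag{3}$$

It satisfies $\tau\ge\operatorname{trace}\,(U^2)^\dagger>n-1$. If $\tilde W=\frac{I+W}2$ has nonnegative entries, $\tau$ is the largest expected hitting time of a node for the Markov chain $\tilde W$ started from the uniform distribution.

For $w\in\mathbb R^n$ we have $w_\perp=U^\dagger Uw$. The Cauchy–Schwarz inequality in each coordinate gives

$$\|w_\perp\|^2\le n\|w_\perp\|_\infty^2\le\tau\|Uw\|^2. \tag{4}$$

### B. Special Cases: Monotropic and Single-Agent Nonsmooth Terms

The following name is taken from Rockafellar's monotropic programming [20].

**Definition 1.** *A proper closed convex function $r$ on $\mathbb R^p$ is* monotropic *if there are matrices $A\in\mathbb R^{m\times p}$ and $B\in\mathbb R^{m\times l}$, with $l\ge0$, and proper closed convex functions $\phi_1,\dots,\phi_m$ on $\mathbb R$ with the following property. Whenever $g\in\partial r(x)$, there are $y\in\mathbb R^l$ and $\lambda\in\mathbb R^m$ such that*

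$$A^{\mathrm T}\lambda=g,\qquad B^{\mathrm T}\lambda=0,\qquad\lambda_j\in\partial\phi_j\big((Ax+By)_j\big)\quad\text{for all }j. \tag{5}$$

These are the optimality conditions of a representation $r(x)=\min_y\sum_j\phi_j((Ax+By)_j)$. The algorithm does not use the representation. The class contains the following functions.

1. *Separable functions* $\sum_j\phi_j(x_j)$, with $A=I$ and $l=0$. Examples are weighted $\ell_1$ and $\ell_q^q$ penalties with $q\ge1$, entropies, and box constraints.
2. *Sums* $\sum_j\phi_j(a_j^{\mathrm T}x)$ with finite convex $\phi_j$, by the chain rule.
3. *Polyhedral functions*, including indicators of polyhedra. Write $\operatorname{epi}r=\{(x,y):Ax+By\le b\}$ and take $\phi_j=\iota_{(-\infty,b_j]}$. If $g\in\partial r(x)$, then $(g,-1)$ is normal to the epigraph at $(x,r(x))$. Appending the row $(0,1)$ to $(A,B)$, with $\phi(t)=t$, gives (5).
4. Sums of monotropic functions for which the subdifferential sum rule holds.

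We also treat the case in which only one $r_i$ is nonzero. This covers every regularizer $r$ that is common to the agents, such as a nuclear norm: assigning $nr$ to one agent and zero to the others leaves (1) unchanged.

## III. Convergence Analysis

### A. Preliminaries

Assumptions 1–3 hold throughout this section.

**Assumption 2** (Objectives and step size). *Each $r_i$ is proper, closed, and convex. Each $s_i$ is convex with an $L_{\mathbf s}$-Lipschitz gradient. The step size $\alpha>0$ satisfies*

$$\zeta:=1-\frac{\alpha L_{\mathbf s}}{2\lambda_{\min}(\tilde W)}>0.$$

**Assumption 3** (Solution existence). *There is a point $x^*$ with $0\in\sum_i\big(\nabla s_i(x^*)+\partial r_i(x^*)\big)$.*

This is the form in which solvability is used in [1, Lemma 1]. Since $\operatorname{range}U=\mathbf 1^\perp$, it is equivalent to the existence of an *optimal pair* $\mathbf z^*=(\mathbf q^*,\mathbf x^*)$, meaning that

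$$U\mathbf x^*=0,\qquad U\mathbf q^*+\mathbf h^*+\mathbf g^*=0,\qquad\mathbf h^*=\alpha\nabla\mathbf s(\mathbf x^*),\qquad\mathbf g^*\in\alpha\partial\mathbf r(\mathbf x^*). \tag{6}$$

Fix an optimal pair. Let $\mathbf z^k=(\mathbf q^k,\mathbf x^k)$, $G=\operatorname{diag}(I,\tilde W)$, and $\mathbf h^k=\alpha\nabla\mathbf s(\mathbf x^k)$. Define

$$\mathbf v^k=\mathbf z^k-\mathbf z^{k+1},\qquad\mathbf e^k=\mathbf x^k-\mathbf x^{k+1},\qquad d_k=\|\mathbf v^k\|_G,\qquad R_k=\|\mathbf z^k-\mathbf z^*\|_G.$$

The proximal step in (2) provides $\mathbf g^{k+1}\in\alpha\partial\mathbf r(\mathbf x^{k+1})$ such that

$$G\mathbf v^k=\begin{pmatrix}\mathbf q^k-\mathbf q^{k+1}\\ \tilde W\mathbf e^k\end{pmatrix}=\begin{pmatrix}-U\mathbf x^{k+1}\\ U\mathbf q^{k+1}+Q\mathbf x^{k+1}+\mathbf h^k+\mathbf g^{k+1}\end{pmatrix}. \tag{7}$$

We admit $*$ as an index, with $*+1=*$. By (6), relation (7) also holds for this index. Given indices $a,b$, write $\delta\mathbf x=\mathbf x^a-\mathbf x^b$ and $\delta\mathbf x^+=\mathbf x^{a+1}-\mathbf x^{b+1}$, and similarly for the other sequences. Set

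$$E(a,b)=\|\delta\mathbf v\|_G^2+\|\delta\mathbf x^+\|_Q^2+\langle\delta\mathbf h,\delta\mathbf x\rangle+\langle\delta\mathbf g^+,\delta\mathbf x^+\rangle. \tag{8}$$

All four terms are nonnegative. The first lemma is the known averagedness of the iteration [4], [5], with the monotonicity terms retained.

**Lemma 1** (Dissipation). *For all indices $a,b$,*

$$E(a,b)\le\frac2\zeta\Big(\|\mathbf z^a-\mathbf z^b\|_G^2-\|\mathbf z^{a+1}-\mathbf z^{b+1}\|_G^2\Big). \tag{9}$$

*Proof:* By (7), the difference in parentheses equals

$$\|\delta\mathbf v\|_G^2+2\langle G\delta\mathbf v,\delta\mathbf z^+\rangle=\|\delta\mathbf v\|_G^2+2\|\delta\mathbf x^+\|_Q^2+2\langle\delta\mathbf g^+,\delta\mathbf x^+\rangle+2\langle\delta\mathbf h,\delta\mathbf x\rangle-2\langle\delta\mathbf h,\delta\mathbf e\rangle.$$

Cocoercivity of $\nabla\mathbf s$ and the definition of $G$ give

$$\|\delta\mathbf h\|^2\le2(1-\zeta)\lambda_{\min}(\tilde W)\langle\delta\mathbf h,\delta\mathbf x\rangle,\qquad\lambda_{\min}(\tilde W)\|\delta\mathbf e\|^2\le\|\delta\mathbf v\|_G^2. \tag{10}$$

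Hence $2|\langle\delta\mathbf h,\delta\mathbf e\rangle|\le\sqrt{1-\zeta}\,\big(2\langle\delta\mathbf h,\delta\mathbf x\rangle+\|\delta\mathbf v\|_G^2\big)$. The claim follows from $1-\sqrt{1-\zeta}\ge\zeta/2$. ∎

In particular, $d_k$ and $R_k$ are nonincreasing. Telescoping (9), and using $\|\mathbf z^K-\mathbf z^{K+m}\|_G\le md_K$, gives

$$\sum_{k\ge0}d_k^2\le\sum_{k\ge0}E(k,*)\le\frac2\zeta R_0^2,\qquad\sum_{k\ge K}E(k,k+m)\le\frac2\zeta m^2d_K^2. \tag{11}$$

By (7) and the closedness of the graph of $\partial\mathbf r$, every cluster point of the bounded sequence $\mathbf z^k$ is optimal. The distance to such a point is nonincreasing, so $\mathbf z^k$ converges to an optimal pair, as in [1, Theorem 1].

Next we express the usual error measures through $d_k$. Define

$$\Lambda(\mathbf x,\mathbf q)=\alpha\big(\mathbf f(\mathbf x)-\mathbf f(\mathbf x^*)\big)+\tfrac12\|\mathbf x\|_Q^2+\langle\mathbf q,U\mathbf x\rangle,\qquad\Lambda_k=\Lambda(\mathbf x^k,\mathbf q^k).$$

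**Lemma 2** (Residuals and objective error). *We have $|\Lambda_{k+1}|=O(R_kd_k)$, and each of*

$$\|U\mathbf x^{k+1}\|,\qquad\|U\mathbf q^k+\mathbf h^k+\mathbf g^{k+1}\|_{\tilde W},\qquad|\mathbf f(\mathbf x^{k+1})-\mathbf f(\mathbf x^*)|$$

*is $O(d_k)$. If all $r_j$ are finite near the limit $x^*$ of the local iterates, then $\bar f(x_{(i)}^{k+1})-\bar f(x^*)=O(d_k)$ for every $i$ as $k\to\infty$.*

*Proof:* By (7), $\|U\mathbf x^{k+1}\|\le d_k$, so (4) gives $\|\mathbf x_\perp^{k+1}\|\le\sqrt\tau d_k$. Also by (7),

$$U\mathbf q^k+\mathbf h^k+\mathbf g^{k+1}=\tilde W\mathbf e^k-(I-\tilde W)\mathbf x_\perp^{k+1}=O(d_k).$$

The same relation shows that $\mathbf p^{k+1}=\tilde W\mathbf e^k+\mathbf h^{k+1}-\mathbf h^k$ satisfies

$$\mathbf p^{k+1}\in\partial_{\mathbf x}\Lambda(\mathbf x^{k+1},\mathbf q^{k+1}),\qquad\|\mathbf p^{k+1}\|\le3\|\mathbf e^k\|. \tag{12}$$

By (6), $\Lambda(\mathbf x^*,\cdot)=0$ and $\Lambda(\cdot,\mathbf q^*)\ge0$. Therefore

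$$\langle\mathbf q^{k+1}-\mathbf q^*,U\mathbf x^{k+1}\rangle\le\Lambda_{k+1}\le\langle\mathbf p^{k+1},\mathbf x^{k+1}-\mathbf x^*\rangle.$$

This bounds $\Lambda_{k+1}$. The bound on $\mathbf f$ follows because $\mathbf q^k$ is bounded and $\|\mathbf x^{k+1}\|_Q\le\|\mathbf x_\perp^{k+1}\|$. Under the last hypothesis, every $f_j$ is Lipschitz near $x^*$, so $n\bar f(x_{(i)}^{k+1})=\mathbf f(\mathbf x^{k+1})+O(\|\mathbf x_\perp^{k+1}\|)$. ∎

### B. Non-Ergodic $o(1/k^2)$ Rates of PG-EXTRA

**Assumption 4** (Nonsmooth terms). *Either (a) every $r_i$ is monotropic, or (b) at most one $r_i$ is nonzero.*

*1) A three-point inequality:* Slow convergence of an averaged iteration comes from rotation with little dissipation. We show that under Assumption 4, the circulation of $\mathbf v$ around any triangle of iterates is bounded by the dissipation along its sides. The structure of the $r_i$ enters only through the next lemma.

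**Lemma 3** (Adapted disagreement map). *Under Assumption 4, there is a constant $\kappa$ with the following property. Take any three points $(\mathbf x_a,\mathbf g_a)$, $a=1,2,3$, in the graph of $\alpha\partial\mathbf r$, and put*

$$S=\sum_{a<b}\langle\mathbf g_a-\mathbf g_b,\mathbf x_a-\mathbf x_b\rangle.$$

*Then there is a linear map $\Pi$ on $\mathbb R^{n\times p}$ such that*

*(i) $\mathbf x-\Pi\mathbf x$ is consensual and $\|\Pi\mathbf x\|\le\kappa\|U\mathbf x\|$ for all $\mathbf x$;*

*(ii) $|\langle\mathbf g_a-\mathbf g_b,\Pi(\mathbf x_{a'}-\mathbf x_{b'})\rangle|\le S$ for all $a,b,a',b'\in\{1,2,3\}$.*

*The constant $\kappa$ depends only on $U$ and the matrices in Definition 1. If all $r_i$ are separable, or in case (b), one can take $\kappa=\sqrt{2\tau}$.*

*Proof:* Consider case (a). Identify $\mathbb R^{n\times p}$ with $\mathbb R^{np}$. Then $\alpha\mathbf r$ is monotropic with block-diagonal matrices $A$ and $B$. Choose $y_a,\lambda_a$ as in (5), and let $t_a=A\mathbf x_a+By_a$. Then

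$$\langle\mathbf g_a-\mathbf g_b,\mathbf x_a-\mathbf x_b\rangle=\sum_j(\lambda_{a,j}-\lambda_{b,j})(t_{a,j}-t_{b,j}),$$

and every summand is nonnegative.

Let $\xi_j=\max_{a,b}|t_{a,j}-t_{b,j}|$ and $\eta_j=\max_{a,b}|\lambda_{a,j}-\lambda_{b,j}|$. For fixed $j$, the three points $(t_{a,j},\lambda_{a,j})$ lie on a monotone graph in $\mathbb R^2$, so they form a chain in the componentwise order. Its two ends attain both maxima. Thus $\sum_j\xi_j\eta_j\le S$.

For $\epsilon>0$, let $D$ be the diagonal matrix with entries $(\eta_j+\epsilon)/(\xi_j+\epsilon)$. For all $a,b$,

$$\max\big\{\|t_a-t_b\|_D^2,\ \|\lambda_a-\lambda_b\|_{D^{-1}}^2\big\}\le S_\epsilon:=\sum_j(\xi_j+\epsilon)(\eta_j+\epsilon). \tag{13}$$

Let $P_D$ be the $D$-orthogonal projector onto the subspace

$$\mathcal S=\{A\mathbf c+By:\ \mathbf c\text{ consensual},\ y\text{ arbitrary}\}.$$

The Stewart–Todd theorem [18], [19] states that, for a fixed subspace, the Euclidean operator norms of these projectors are bounded over all positive diagonal $D$. Call the bound $\chi$.

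Fix a linear map $J$ from $\mathcal S$ to the consensual matrices such that $t-AJt\in\operatorname{range}B$ for all $t\in\mathcal S$. Define

$$\Pi_\epsilon\mathbf x=\mathbf x_\perp-JP_DA\mathbf x_\perp.$$

By (4), property (i) holds with $\kappa=(1+\chi\|J\|\|A\|)\sqrt\tau$, where the norms are operator norms.

If $t=A\mathbf x+By$, then $t-A\mathbf x_\perp\in\mathcal S$. Hence $(I-P_D)t=(I-P_D)A\mathbf x_\perp$, and this vector differs from $A\Pi_\epsilon\mathbf x$ by an element of $\operatorname{range}B$. Using (5), we obtain

$$\langle\mathbf g_a-\mathbf g_b,\Pi_\epsilon(\mathbf x_{a'}-\mathbf x_{b'})\rangle=\langle\lambda_a-\lambda_b,(I-P_D)(t_{a'}-t_{b'})\rangle.$$

The map $I-P_D$ is nonexpansive in the $D$-norm, so by (13) the right side has absolute value at most $S_\epsilon$. The maps $\Pi_\epsilon$ are uniformly bounded. Any cluster point as $\epsilon\to0$ satisfies (i) and (ii).

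In the separable case, $A=I$, $B$ is absent, and $J$ is the identity. The map $\Pi_\epsilon$ sends each column $w$ to $w_\perp-(\pi^{\mathrm T}w_\perp)\mathbf 1$, where $\pi$ is a probability vector depending on the column index. By (4),

$$\|w_\perp-(\pi^{\mathrm T}w_\perp)\mathbf 1\|^2=\|w_\perp\|^2+n(\pi^{\mathrm T}w_\perp)^2\le2\tau\|Uw\|^2. \tag{14}$$

In case (b), suppose $r_i=0$ for $i\ne1$, and take $\Pi\mathbf x=\mathbf x-\mathbf 1x_{(1)}^{\mathrm T}$. Then (14) gives (i). The first row of $\Pi\mathbf x$ vanishes, as do all other rows of $\mathbf g_a$, so the inner products in (ii) are zero. ∎

Define

$$\omega(a,b)=\langle G(\mathbf v^a+\mathbf v^b),\mathbf z^a-\mathbf z^b\rangle.$$

**Lemma 4** (Three-point inequality). *Under Assumption 4, let $\sigma=4\kappa+7$. For all $a,b,c\in\{0,1,\dots\}\cup\{*\}$,*

$$\omega(a,b)+\omega(b,c)\le\omega(a,c)+\sigma\big(E(a,b)+E(b,c)+E(a,c)\big). \tag{15}$$

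*Proof:* Denote the sum of the three dissipations by $\mathcal E$. For families $\xi,\eta$ indexed by $a,b,c$, define

$$\begin{aligned}\mathcal C(\xi,\eta)&=\langle\xi^a+\xi^b,\eta^a-\eta^b\rangle+\langle\xi^b+\xi^c,\eta^b-\eta^c\rangle+\langle\xi^c+\xi^a,\eta^c-\eta^a\rangle\\&=\langle\xi^b-\xi^c,\eta^a-\eta^c\rangle-\langle\xi^a-\xi^c,\eta^b-\eta^c\rangle.\end{aligned} \tag{16}$$

This form is bilinear and antisymmetric. For symmetric $M$, it satisfies $\mathcal C(M\xi,\eta)=\mathcal C(\xi,M\eta)$ and $\mathcal C(M\xi,\xi)=0$. A superscript $+$ shifts each index by one. We must bound $\mathcal C(G\mathbf v,\mathbf z)$, which equals $\mathcal C(G\mathbf v,\mathbf z^+)$. By (7),

$$\mathcal C(G\mathbf v,\mathbf z^+)=2\mathcal C(U\mathbf q^+,\mathbf x^+)+\mathcal C(\mathbf h+\mathbf g^+,\mathbf x^+).$$

Apply Lemma 3 to the three points $(\mathbf x^+,\mathbf g^+)$. Since $U$ annihilates consensual matrices, we may replace $\mathbf x^+$ by $\Pi\mathbf x^+$ in the first term. Substituting for $U\mathbf q^+$ from (7) gives

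$$\begin{aligned}\mathcal C(G\mathbf v,\mathbf z)={}&2\mathcal C(\tilde W\mathbf e-Q\mathbf x^+-\mathbf h,\Pi\mathbf x^+)-2\mathcal C(\mathbf g^+,\Pi\mathbf x^+)\\&+\big[\mathcal C(\mathbf h,\mathbf x)+\mathcal C(\mathbf g^+,\mathbf x^+)\big]-\mathcal C(\mathbf h,\mathbf e).\end{aligned} \tag{17}$$

For any pair of indices with dissipation $E$, relations (8) and (10) give

$$\|\delta(\tilde W\mathbf e-Q\mathbf x^+-\mathbf h)\|\le\|\delta\mathbf v\|_G+\|\delta\mathbf x^+\|_Q+\sqrt{2\langle\delta\mathbf h,\delta\mathbf x\rangle}\le2\sqrt E.$$

Also, $\|\Pi\delta\mathbf x^+\|\le\kappa\|U\delta\mathbf x^+\|\le\kappa\sqrt E$. By the second expression in (16), the first term of (17) is at most $8\kappa\sqrt{E(a,c)E(b,c)}\le4\kappa\mathcal E$. The second term is at most $4\mathcal E$ by Lemma 3(ii). The last term is at most $\sqrt2\,\mathcal E$ by (10).

It remains to bound the bracket. If $F$ is convex, $\xi^a\in\partial F(\eta^a)$, and $\xi^b\in\partial F(\eta^b)$, then

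$$\langle\xi^a+\xi^b,\eta^a-\eta^b\rangle\le2\big(F(\eta^a)-F(\eta^b)\big)+\langle\xi^a-\xi^b,\eta^a-\eta^b\rangle.$$

The function values cancel around the triangle. Taking $F=\alpha\mathbf s$ and $F=\alpha\mathbf r$ bounds the bracket by $\mathcal E$. The four bounds add up to at most $\sigma\mathcal E$. ∎

*2) The rates:* We now apply (15) on every dyadic time scale.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\sigma$ be as in Lemma 4, and let $\mathbf z^*$ be any optimal pair. With an absolute constant $C_0$, PG-EXTRA satisfies the following.*

*(i) Weighted summability:*

$$\sum_{k\ge0}(k+1)\|\mathbf z^k-\mathbf z^{k+1}\|_G^2\le\frac{C_0\sigma^2}{\zeta^2}\|\mathbf z^0-\mathbf z^*\|_G^2.$$

*(ii) Last-iterate successive difference:*

$$\|\mathbf z^k-\mathbf z^{k+1}\|_G^2\le\frac{2C_0\sigma^2\|\mathbf z^0-\mathbf z^*\|_G^2}{\zeta^2(k+1)^2},\qquad\|\mathbf z^k-\mathbf z^{k+1}\|_G^2=o\Big(\frac1{k^2}\Big).$$

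*(iii) Last-iterate optimality residuals: with $\tilde\nabla\mathbf r(\mathbf x^{k+1})=\mathbf g^{k+1}/\alpha$,*

$$\big\|U\mathbf q^k+\alpha\big(\nabla\mathbf s(\mathbf x^k)+\tilde\nabla\mathbf r(\mathbf x^{k+1})\big)\big\|_{\tilde W}^2=o\Big(\frac1{k^2}\Big),\qquad\|U\mathbf x^k\|^2=o\Big(\frac1{k^2}\Big).$$

*(iv) Last-iterate objective error: $|\mathbf f(\mathbf x^k)-\mathbf f(\mathbf x^*)|=o(1/k)$. If all $r_j$ are finite near the limit, then $\bar f(x_{(i)}^k)-\min\bar f=o(1/k)$ for every agent $i$.*

*If all $r_i$ are separable, or if Assumption 4(b) holds, then $\sigma\le13\sqrt\tau$ in every dimension $p$.*

*Proof:* Put $\Gamma=\sigma/\zeta\ge1$. Expanding squares gives

$$\omega(t,t+1)=\tfrac32d_t^2+\tfrac12d_{t+1}^2-\tfrac12\|\mathbf v^t-\mathbf v^{t+1}\|_G^2\ge2d_{t+1}^2-\tfrac12E(t,t+1). \tag{18}$$

Similarly, $\omega(t,*)=\frac12(R_t^2-R_{t+1}^2+d_t^2)$. Since $d_t^2\le E(t,*)$, Lemma 1 gives

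$$0\le\omega(t,*)\le2\Gamma(R_t^2-R_{t+1}^2). \tag{19}$$

Let $M$ be a power of two. The dyadic subintervals of $[k,k+M]$ are $[k+im,k+(i+1)m]$, where $m\in\{1,2,4,\dots,M\}$ and $0\le i<M/m$. Apply (15) to the left end, midpoint, and right end of every such interval with $m\ge2$. Apply it also to $(k,k+M,*)$, and add all these inequalities.

The terms $\omega$ of intervals with $m\ge2$ cancel. The dissipation of an interval occurs twice if $m\ge2$ and once if $m=1$. By (18), the monotonicity of $d_t$, and $\omega(k+M,*)\ge0$,

$$2Md_{k+M}^2\le\omega(k,*)+\sigma\big(E(k,*)+E(k+M,*)\big)+2\sigma\sum_{m,i}E\big(k+im,k+(i+1)m\big).$$

Let $K\ge M$ and sum over $k=K,\dots,2K-1$. By (11), the last term contributes at most

$$2\sigma\sum_m\frac Mm\cdot\frac2\zeta m^2d_K^2\le8\Gamma M^2d_K^2.$$

The other terms telescope by (9) and (19). Hence

$$2MKd_{3K}^2\le6\Gamma(R_K^2-R_{3K}^2)+8\Gamma M^2d_K^2. \tag{20}$$

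For $K\ge K_0:=\lceil72\Gamma\rceil$, choose the power of two $M$ with $K/(144\Gamma)<M\le K/(72\Gamma)$. Multiplying (20) by $9K/(2M)$ gives

$$(3K)^2d_{3K}^2\le\tfrac12K^2d_K^2+3888\,\Gamma^2(R_K^2-R_{3K}^2). \tag{21}$$

By (11), both $K_0^2d_{K_0}^2$ and $\sum_{k<K_0}(k+1)d_k^2$ are at most $K_0\sum_kd_k^2\le146\,\Gamma^2R_0^2$. Put $K_j=3^jK_0$. Summing (21) over finitely many consecutive $K_j$, absorbing the first term on the right, and passing to the limit yields

$$\sum_{j\ge0}K_j^2d_{K_j}^2\le2(146+3888)\,\Gamma^2R_0^2.$$

Since $\sum_{k=K}^{3K-1}(k+1)d_k^2\le5K^2d_K^2$, part (i) holds with $C_0=5\cdot10^4$. We have not optimized this constant.

By monotonicity,

$$\tfrac12(k+1)^2d_k^2\le\sum_{t=0}^k(t+1)d_t^2,\qquad\tfrac14k^2d_k^2\le\sum_{t=\lfloor k/2\rfloor}^k(t+1)d_t^2.$$

The last sum tends to zero by (i). This proves (ii), and Lemma 2 then gives (iii) and (iv). Finally, $4\sqrt{2\tau}+7\le13\sqrt\tau$ because $\tau\ge1$. ∎

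**Remark 1** (Faster linear rates). Suppose also that $d_k\ge\mu\operatorname{dist}_G(\mathbf z^k,\mathcal Z^*)$ for all $k$, where $\mathcal Z^*$ is the set of optimal pairs. The proof of Theorem 1 applies to every tail of the sequence. By (ii), the distance to $\mathcal Z^*$ therefore halves every $O(\sigma/(\zeta\mu))$ iterations, without restarts. The contraction inequality in [1, Theorem 1] gives $O(1/(\zeta\mu^2))$.

### C. Convergence Rates for General Nonsmooth Terms

We now drop Assumption 4 and take $\mathbf z^*$ to be the limit of $\mathbf z^k$. The next lemma shows that a rate for the primal error improves the rate of the whole residual, even if the dual iterates converge slowly.

**Lemma 5.** *Let $Y_K^2=\sum_{t=K+1}^{2K}\|\mathbf x^t-\mathbf x^*\|^2$. There is a constant $C$ such that, for all $K\ge1$,*

$$d_{2K}\le\tfrac14d_K+\frac{C(R_K+Y_K)}K. \tag{22}$$

*Proof:* Summation by parts gives

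$$\sum_{t=K}^{2K}\|\mathbf e^t\|^2=\langle\mathbf e^K,\mathbf x^K-\mathbf x^*\rangle-\langle\mathbf e^{2K},\mathbf x^{2K+1}-\mathbf x^*\rangle+\sum_{t=K+1}^{2K}\langle\mathbf e^t-\mathbf e^{t-1},\mathbf x^t-\mathbf x^*\rangle.$$

By (11) with $m=1$, $\sum_{t>K}\|\mathbf e^t-\mathbf e^{t-1}\|^2=O(d_K^2)$. The displayed sum is therefore $O(d_K(R_K+Y_K))$.

By (12), for $t\ge1$,

$$\Lambda_{t+1}=\Lambda(\mathbf x^{t+1},\mathbf q^t)+\|U\mathbf x^{t+1}\|^2\ge\Lambda_t-3\|\mathbf e^{t-1}\|\|\mathbf e^t\|+\|U\mathbf x^{t+1}\|^2.$$

Summing and using Lemma 2, we get

$$\sum_{t=K+1}^{2K}\|U\mathbf x^{t+1}\|^2\le\Lambda_{2K+1}-\Lambda_{K+1}+3\sum_{t=K}^{2K}\|\mathbf e^t\|^2=O\big(d_K(R_K+Y_K)\big).$$

Since $d_t^2\le\|U\mathbf x^{t+1}\|^2+\|\mathbf e^t\|^2$, it follows that $Kd_{2K}^2\le Cd_K(R_K+Y_K)$. The inequality $\sqrt{ab}\le a/4+b$ gives (22). ∎

**Theorem 2.** *Let Assumptions 1–3 hold, and let $x^*$ solve (1).*

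*(i) If $\sum_is_i$ is strongly convex on a neighborhood of $x^*$, then $d_k^2=o(1/k^2)$, and conclusions (iii) and (iv) of Theorem 1 hold.*

*(ii) Suppose that, near $x^*$, all $r_i$ are finite and $\bar f(x)-\bar f(x^*)\ge\mu\|x-x^*\|^\nu$, with $\mu>0$ and $\nu\ge2$. Then $d_k^2$ and the squared optimality residuals are $O(k^{-\nu/(\nu-1)})$.*

*Proof:* In both cases the solution is unique, so the local iterates converge to $x^*$.

Part (i): Let $\bar x^t$ be the average of the local iterates. For large $t$, strong convexity and Lipschitz continuity of the gradients give

$$\|\bar x^t-x^*\|=O\Big(\Big\|\sum_i\big(\nabla s_i(\bar x^t)-\nabla s_i(x^*)\big)\Big\|\Big)=O\big(\|\mathbf h^t-\mathbf h^*\|+\|\mathbf x_\perp^t\|\big).$$

We have $\|\mathbf h^t-\mathbf h^*\|^2\le2E(t,*)$ and $\|\mathbf x_\perp^t\|^2\le\tau d_{t-1}^2$. By (11), $\sum_t\|\mathbf x^t-\mathbf x^*\|^2<\infty$, so $Y_K\to0$. As $R_K\to0$ too, (22) gives $2Kd_{2K}\le\frac12Kd_K+o(1)$. Thus $Kd_K\to0$ along powers of two, and along all integers by monotonicity.

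Part (ii): Lemma 2 gives $\|\mathbf x^{t+1}-\mathbf x^*\|=O(d_t^{1/\nu})$, so $Y_K=O(\sqrt K\,d_K^{1/\nu})$. Put $\beta=\nu/(2\nu-2)\le1$. Young's inequality turns (22) into $d_{2K}\le\frac13d_K+O(K^{-\beta})$. Hence

$$(2K)^\beta d_{2K}\le\tfrac23K^\beta d_K+O(1),$$

and $d_k=O(k^{-\beta})$ by the same argument as before. Lemma 2 gives the remaining conclusions in both parts. ∎

**Remark 2.** The three test problems of [1] are covered. Its compressed sensing problem has separable $r_i$, and its quadratic program has polyhedral $r_i$. The geometric median of non-collinear points $y_{(i)}$ satisfies Theorem 2(ii) with $\nu=2$, because the Hessians of the terms $\|x-y_{(i)}\|$ with $y_{(i)}\ne x^*$ have a positive definite sum at $x^*$.

## IV. Lower Bounds

All examples in this section have $s_i=0$, $\alpha=1$, and $\tilde W=\frac{I+W}2$. Thus we may take $\zeta=1$, and $U^2=I-\tilde W$.

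### A. Separable Problems

**Theorem 3.** *Let $W$ and $\tilde W=\frac{I+W}2$ satisfy Assumption 1 on any connected graph, and let $p=1$.*

*(i) There is an instance with $R_0=1$, in which only one $r_i$ is nonzero, such that*

$$\sum_{k\ge0}(k+1)d_k^2\ge\tau,\qquad\sup_k\,(k+1)^2d_k^2\ge\frac\tau{4e}.$$

*(ii) For every $\epsilon>0$, there is an instance with $k^{2+\epsilon}d_k^2\to\infty$.*

*Proof:* Part (i): Let $i$ attain the maximum in (3). Take $r_i=\iota_{\{0\}}$ and $r_j=0$ for $j\ne i$. Let $\ell\in(0,1)$ be the smallest eigenvalue of $U^2$ with row and column $i$ deleted. Let $\varphi$ be a corresponding unit eigenvector, extended by $\varphi_i=0$.

Subtract $(\tau/n)\mathbf 1$ from the $i$th column of $(U^2)^\dagger$, and call the result $w$. Then $w_i=0$, $\|Uw\|^2=\tau/n$, and $\|w\|^2\ge\tau^2/n$. Hence $\ell\le1/\tau$.

Start at $\mathbf x^0=\varphi$ and take $\mathbf z^*=0$. Then $R_0^2=\ell+(1-\ell)=1$. By (2), $\mathbf x^k=c_k\varphi$, where

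$$c_0=1,\qquad c_1=1-2\ell,\qquad c_{k+2}=(1-\ell)(2c_{k+1}-c_k).$$

With $\ell=\sin^2\vartheta$, the solution is $c_k=(\cos\vartheta)^{k-1}\cos((k+1)\vartheta)$. Consequently,

$$d_k^2=\ell c_{k+1}^2+(1-\ell)(c_k-c_{k+1})^2=\ell(1-\ell)^k.$$

This is the decay of the planar rotation in [15]. The weighted sum equals $1/\ell\ge\tau$. For $k+1=\lfloor1/\ell\rfloor\ge1/(2\ell)$, we have $(1-\ell)^k\ge1/e$, which gives the second bound.

Part (ii): Take all $r_i(x)=|x|^m/m$ with $m>2$, and $\mathbf x^0=\mathbf 1$. The iterates are $c_k\mathbf 1$, where $c_k=c_{k+1}+c_{k+1}^{m-1}$. Thus $c_k\downarrow0$ and $c_{k+1}^{2-m}-c_k^{2-m}\to m-2$. It follows that $d_k^2=nc_{k+1}^{2m-2}=\Theta(k^{-2-2/(m-2)})$. Choose $m$ with $2/(m-2)<\epsilon$. ∎

### B. A General Problem in Two Variables

When $p=1$, every function is separable and Theorem 1 applies. For $p=2$, the general rate cannot be improved by any factor tending to zero.

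**Theorem 4.** *Let $n=p=2$ and $W=\frac12\mathbf 1\mathbf 1^{\mathrm T}$. For every positive sequence $\varepsilon_k\to0$, there is a single instance satisfying Assumptions 1–3 such that*

$$\limsup_{k\to\infty}\frac{k\,d_k^2}{\varepsilon_k}=\infty.$$

*Proof:* We build a proximal map that produces slower and slower rotations on smaller and smaller scales. All implied constants in this proof are absolute.

*Step 1: One scale.* For $0<\theta\le1/100$ and $\rho>0$, let $P_{\theta,\rho}$ be the proximal map of

$$(u,w)\mapsto\rho|w|+\iota_{\{|w-\theta u|\le\theta\rho\}}(u,w).$$

For $y=(u,\xi)$, put $\Delta_{\theta,\rho}(y)=P_{\theta,\rho}(y)-(u,0)$. If $\|y\|\le\rho$, soft thresholding gives the feasible point $(u,0)$, so $\Delta_{\theta,\rho}(y)=0$.

For general $y$, the point $(u',w')=P_{\theta,\rho}(y)$ satisfies

$$|w'-\theta u'|\le\theta\rho,\qquad u'-u=\theta(\xi-w'-\rho b)\quad\text{for some }b\in[-1,1].$$

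Both $P_{\theta,\rho}$ and $I-P_{\theta,\rho}$ are nonexpansive and vanish at zero. Hence $|u'|$ and $|\xi-w'|$ are at most $\|y\|$, and so $|w'|$ and $|u'-u|$ are at most $\theta(\|y\|+\rho)$. Together these facts give, for all $y$,

$$\|\Delta_{\theta,\rho}(y)\|\le3\theta\|y\|,\qquad\Delta_{\theta,\rho}(y)=\theta(\xi,u)+O(\theta^2\|y\|+\theta\rho). \tag{23}$$

*Step 2: All scales.* Let $\rho_0=1$ and $\theta_0=1/10$. For $j\ge1$, choose $0<\theta_j\le\theta_{j-1}^2$ so small that

$$\varepsilon_k\le2^{-j}\rho_{j-1}^2/j\qquad\text{for all }k\ge1/\theta_j, \tag{24}$$

and set $\rho_j=\theta_j\rho_{j-1}$. Define $P=\sum_{j\ge1}2^{-j}P_{\theta_j,\rho_j}$.

By Moreau's theorem [21], a map is the proximal map of a proper closed convex function if and only if it is nonexpansive and is the gradient of a convex function. The series converges locally uniformly and preserves both properties. Thus $P=\operatorname{prox}_r$ for some such function $r$, and $0\in\partial r(0)$ because $P(0)=0$.

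Write $\Delta(y)=P(y)-(u,0)$ and $a_j=2^{-j}\theta_j$. By (23), $\|\Delta(y)\|\le0.03\|y\|$ for all $y$. On the ball $\|y\|\le\rho_{j-1}$, the terms of $\Delta$ with index less than $j$ vanish. Those with index greater than $j$ have total norm at most $3a_j\theta_j\rho_{j-1}$. Therefore

$$\Delta(y)=a_j(\xi,u)+O(a_j\theta_j\rho_{j-1})\qquad\text{for }\|y\|\le\rho_{j-1}. \tag{25}$$

The equation $\Delta(u,\xi)=0$ means $(0,\xi)\in\partial r(u,0)$. By the Fenchel–Young inequality, this is equivalent to $r(u,0)+r^*(0,\xi)\le0$, where $r^*$ is the conjugate of $r$. The zero set of $\Delta$ is thus convex. It contains zero, and by (25) it misses the circle of radius $\rho_{j-1}$ for every large $j$. Hence it equals $\{0\}$.

*Step 3: The iteration.* Take $r_1(u,w)=r(u,w)$ and $r_2(u,w)=r(u,-w)$. Assumption 3 holds at zero. Start both agents at $(2,0)$. By symmetry, their iterates are $(u_k,w_k)$ and $(u_k,-w_k)$.

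Put $\xi_k=-\frac12\sum_{t<k}w_t$ and $y_k=(u_k,\xi_k)$. Then $y_k$ is the first row of $\tilde W\mathbf x^k-U\mathbf q^k$, and (2) reads $(u_{k+1},w_{k+1})=P(y_k)$. With $\Delta=(\Delta_1,\Delta_2)$ and $y_{-1}=0$,

$$y_{k+1}-y_k=\big(u_{k+1}-u_k,\,-\tfrac12w_k\big)=\big(\Delta_1(y_k),\,-\tfrac12\Delta_2(y_{k-1})\big). \tag{26}$$

By induction, $\|y_{k+1}-y_k\|\le0.06\|y_k\|$. The sequence $y_k$ converges because $\mathbf z^k$ does. Its limit is a zero of $\Delta$ by (26), so $y_k\to0$. Moreover, $d_k^2\ge w_{k+1}^2+2(u_{k+1}-u_k)^2$, and therefore

$$\|y_{k+2}-y_{k+1}\|^2\le\tfrac12d_{k+1}^2+\tfrac14d_k^2\le d_k^2. \tag{27}$$

*Step 4: Crossing one annulus.* Fix a large $j$, and abbreviate $\rho=\rho_{j-1}$, $\theta=\theta_j$, and $a=a_j$. Let $k_0$ be the last index with $\|y_{k_0}\|>\rho$, and set $k_1=k_0+2$. Then $\|y_{k_1}\|\ge0.88\rho$. Let $k_2$ be the first index after $k_1$ with $\|y_{k_2}\|\le\rho/2$.

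For $k\ge k_1$, relation (25) applies to both $y_k$ and $y_{k-1}$. In particular, $u_k-u_{k-1}=O(a\rho)$. Since $a\le\theta$, (26) becomes

$$y_{k+1}-y_k=a\big(\xi_k,-\tfrac12u_k\big)+O(a\theta\rho). \tag{28}$$

The leading term in (28) is tangent to the level sets of $u^2+2\xi^2$. Hence $u_k^2+2\xi_k^2$ changes by $O(a\theta\rho^2)$ per iteration. This quantity exceeds $\frac34\rho^2$ at $k_1$ and is at most $\frac12\rho^2$ at $k_2$. Thus $k_2-k_1\ge c/(a\theta)$ for an absolute constant $c>0$.

Take $k=k_2-2$. For large $j$, we have $k\ge c/(a\theta)\ge1/\theta$. Since $\|y_{k+1}\|>\rho/2$, relations (27) and (28) give $d_k\ge a\rho/8$. By (24),

$$k\,d_k^2\ge\frac c{64}\,2^{-j}\rho_{j-1}^2\ge\frac c{64}\,j\,\varepsilon_k.$$

Letting $j\to\infty$ completes the proof. ∎

## V. Conclusion

With its original updates and step sizes, PG-EXTRA has last-iterate squared residuals $o(1/k^2)$ and objective error $o(1/k)$ in three settings: the nonsmooth terms are monotropic, only one agent has a nonsmooth term, or the sum of the smooth terms is locally strongly convex. For separable terms, the exponent is sharp and the best network constant has order $\tau$ on every graph. Without an additional hypothesis, $o(1/k)$ is optimal already for two agents in the plane.

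We have not determined the sharp constant for nonseparable monotropic terms. We also leave open whether private group norms or nuclear norms admit the faster rate without a growth condition.

## References

[1] W. Shi, Q. Ling, G. Wu, and W. Yin, "A proximal gradient algorithm for decentralized composite optimization," *IEEE Trans. Signal Process.*, vol. 63, no. 22, pp. 6013–6023, 2015.

[2] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, no. 2, pp. 944–966, 2015.

[3] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016. arXiv:1406.4834.

[4] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, pp. 460–479, 2013.

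[5] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, pp. 667–681, 2013.

[6] T. Wu, K. Yuan, Q. Ling, W. Yin, and A. H. Sayed, "Decentralized consensus optimization with asynchrony and delays," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, no. 2, 2018.

[7] D. Davis, "Convergence rate analysis of primal-dual splitting schemes," *SIAM J. Optim.*, vol. 25, no. 3, 2015. arXiv:1408.4419.

[8] Y. Pu, M. K. Tam, and L. Timms, "A fast proximal-gradient algorithm for decentralised optimisation," arXiv:2611.13521, 2026.

[9] Z. Li and M. Yan, "New convergence analysis of a primal-dual algorithm with large stepsizes," *Adv. Comput. Math.*, vol. 47, 2021. arXiv:1711.06785.

[10] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, vol. 67, no. 17, 2019. arXiv:1704.07807.

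[11] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh, "Distributed fast fixed-point algorithms for composite monotone inclusions over networks," arXiv:2609.14953, 2026.

[12] D. Davis and W. Yin, "Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions," *Math. Oper. Res.*, vol. 42, no. 3, 2017.

[13] P. Latafat, N. M. Freris, and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, no. 10, 2019.

[14] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," *IEEE Trans. Autom. Control*, vol. 66, no. 6, 2021. arXiv:1909.06479.

[15] G. Gu and J. Yang, "Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems," arXiv:1904.05495, 2019.

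[16] H. Brézis and F. E. Browder, "Nonlinear integral equations and systems of Hammerstein type," *Adv. Math.*, vol. 18, pp. 115–147, 1975.

[17] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel J. Math.*, vol. 26, pp. 137–150, 1977.

[18] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, pp. 189–193, 1989.

[19] M. J. Todd, "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Oper. Res.*, vol. 38, no. 6, pp. 1006–1018, 1990.

[20] R. T. Rockafellar, *Network Flows and Monotropic Optimization*, Wiley, 1984.

[21] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.
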